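# The number of line searches needed to minimize a convex function of several variables

Claude

*Autonomous unpublished manuscript*

Deterministic methods are considered in which every step is an exact minimization along a line through the current point, and in which only the resulting points are observed. A method of this kind is described that minimizes every differentiable convex function of $n$ variables with a bounded initial level set, at a linear rate depending on $n$ alone. In exact arithmetic, $O(n^3\log^2 n\,\log(2/\varepsilon))$ searches reduce the error to $\varepsilon$ times the product of bounds on the gradient and on the radius of the level set. No bound on second derivatives is assumed. For large $n$ and $\varepsilon\le n^{-2}$, it is proved that every such method needs at least a constant multiple of $n^3\log(1/\varepsilon)/\log n$ searches on some function of this class. If steps may be retracted, the power of $n$ falls to two. If they may not, and only the level sets are convex, the cost is exponential in $n$.

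## 1. Introduction

Many of the oldest procedures for minimization without derivatives repeat a single operation: a direction is chosen, and the current point is replaced by the least point on the line in that direction. Changing one variable at a time is an example, and so is the basic conjugate direction procedure of Powell (1964). Powell wanted such a method to be efficient from a poor starting point, however the variables were scaled. He therefore added a test on the determinant of the directions, and justified it by an argument about quadratics. The question taken up here is whether *any* rule for choosing the directions is efficient on every differentiable convex function, and at what cost.

Earlier results do not answer it. Zangwill (1967) proved convergence of a modification of Powell's method on differentiable strictly convex functions, but without a rate. Stich, Müller and Gärtner (2013, 2016) obtained rates for searches in random directions. Their bounds depend on the curvature of the function, and their analysis of an adaptive metric concerns quadratics.

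Rates that depend only on the dimension are known when the function may be examined at arbitrary points (Nemirovski and Yudin, 1983). Protasov (1996) uses $O(n^2\log n\,\log(1/\varepsilon))$ function values, and Kerger (2026) has shown that nearly $n^2$ are necessary. Karabag, Neary and Topcu (2021) and Scheinberg and Xiong (2026) recover the direction of a gradient from many signs or comparisons taken at one point.

A sequence of line searches cannot imitate these methods directly. The sign of a step gives the sign of one directional derivative, but it belongs to a point that has just been abandoned. Without a bound on curvature, the gradient at the new point may be quite different, however short the step.

The way round this difficulty is to search along nearly parallel lines and compare the lengths of consecutive steps. A comparatively long step gives information about a gradient in the past, while a comparatively short one restricts the gradients that follow. One kind of information or the other must accumulate. This leads to a uniform linear rate, at a cost of roughly $n^3$ searches for each digit of accuracy, and the third power is shown to be unavoidable. Neither bound appears to have been given before.

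The results are stated in Section 2. Sections 3 and 4 describe the two parts of the new procedure, and its convergence is proved in Section 5. Section 6 shows how an arbitrary method may be delayed, and the lower bound is deduced in Section 7. Functions that have only convex level sets are treated in Section 8, and the limitations of the results are discussed in Section 9.

## 2. The rules and the results

A *line search method* starts from a point $p_0$. At its $k$th step it chooses a non-zero direction, as a function of $p_0,\dots,p_{k-1}$. The next point $p_k$ is a minimum of $f$ on the line through $p_{k-1}$ in that direction, any minimum being allowed if there are several. Arithmetic is exact, and only searches are counted. Nothing is lost by taking the last point as the answer, because one more search could be aimed at any other candidate.

Let $\Omega=\{x:f(x)\le f(p_0)\}$, and let $f_*$ be the least value of $f$. The class $\mathcal F(R,G)$ consists of the differentiable functions on $\mathbb R^n$ such that $\Omega$ lies within distance $R$ of $p_0$ and $|\nabla f|\le G$ on $\Omega$. Norms are Euclidean, logarithms are natural, $n\ge2$, and $C_1,C_2,\dots$ are absolute constants.

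**Theorem 1.** *Given $n$, $R$ and $0<\varepsilon<1$, there is a line search method that makes at most*
$$C_1\,n^3\log^2 n\,\log(2/\varepsilon)$$
*searches and that, for every $G$ and every convex $f\in\mathcal F(R,G)$, ends at a point where $f-f_*\le\varepsilon GR$.*

**Corollary.** *There is a line search method, depending only on $n$, with the following property. If $f$ is convex and differentiable, $\Omega$ has finite diameter $D$, and $|\nabla f|\le G$ on $\Omega$, then for all $k$*
$$f(p_k)-f_*\le G(1+D)^2\exp\{-k/(C_2n^3\log^2 n)\}.$$

**Theorem 2.** *Let $n$ be sufficiently large. For all $R,G,N$ and every line search method, even one that is told the values $f(p_k)$, there is an infinitely differentiable, strictly convex $f\in\mathcal F(R,G)$ such that*
$$f(p_N)-f_*\ge n^{-1}GR\,\exp\{-C_3N\log n/n^3\}.$$

Thus, for large $n$ and $\varepsilon\le n^{-2}$, the least number of searches that guarantees the accuracy $\varepsilon GR$ is $n^3\log(1/\varepsilon)$, apart from constants and powers of $\log n$.

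The other two theorems show which rules are responsible for this answer. Call $f$ *transformed convex* if $f=\psi\circ F$, where $F$ is convex, $F$ and $\psi$ are continuously differentiable, and $\psi'>0$.

**Theorem 3.** *Let $n\ge3$. For all $R,G,N$ and every line search method, there is a transformed convex $f\in\mathcal F(R,G)$ such that*
$$f(p_N)-f_*\ge \tfrac1{80}GR\,(N+2)^{-1/(n-2)}.$$

**Theorem 4.** *The count in Theorem 1 may be reduced to $C_4n^2\log n\,\log(2/\varepsilon)$ in each of the following cases.*

*(a) The method may return to the point from which its last search started. In this case $f$ need only be transformed convex.*

*(b) The gradient has Lipschitz constant $L$ on $\mathbb R^n$, and the method is given an upper bound on $LR/G$.*

Part (a) is essentially the known technique of estimating a gradient from signs, and is included for comparison.

## 3. How information is obtained from a step

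In Sections 3 to 5 the problem is scaled so that $p_0=0$ and $R=G=1$. Two facts are used repeatedly. The gradient at the end of a search is orthogonal to the direction searched, and convexity gives
$$\nabla f(x)\cdot(x'-x)\le f(x')-f(x).\tag{1}$$

An iteration of the procedure contains at most $M$ searches and uses a tolerance $\kappa\le\frac12$. Both numbers are fixed in Section 5. The first search is along a unit vector $d$. The others are used to reply to *questions*. A question is a vector $v$ with $|v|\le1$, and a reply is a sign $\sigma$, intended as the sign of $\nabla f\cdot v$.

These searches are grouped in *runs*. A run has a width $\omega>0$, and starts from a point $x_0$ that has just been found by a search along a direction $\xi$. For the first run, $\xi=d$ and $\omega=\omega_1=\kappa/(20M)$. Writing $\theta_i=\omega\kappa^{2(M-i)}$, a run is as follows.

(i) Search along $\xi+\theta_0v$, taking for $v$ the co-ordinate vectors in turn, until the point moves. If it never moves, then $\nabla f(x_0)=0$ and the whole calculation stops. Otherwise call the successful vector $v_0$, the direction $\xi_0$, and the new point $x_1=x_0+\lambda_0\xi_0$. Set $i=1$.

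(ii) Take the next question $v_i$, and search along $\xi_i=\xi+\theta_iv_i$ to obtain $x_{i+1}=x_i+\lambda_i\xi_i$.

(iii) If $|\lambda_i|\ge\kappa|\lambda_{i-1}|$, give the *temporary* reply $\sigma=-\operatorname{sgn}\lambda_i$, increase $i$, and return to (ii).

(iv) Otherwise give the *permanent* reply $\sigma=-\operatorname{sgn}\lambda_{i-1}$, and end the run. The next run starts from $x_{i+1}$, with direction $\xi_i$ and width
$$\omega'=\min\{\omega/2,\ \kappa\theta_i|\lambda_{i-1}|/(48M)\}.$$

The iteration ends when there are no more questions. Note that $\lambda_{i-1}\ne0$ in (iii) and (iv).

Each width is at most half the previous one. Hence all directions from the start of a run to the end of the iteration lie within $2\omega$ of that run's $\xi$. In particular they have length at least $\frac12$. Since all points lie in the unit ball, every step coefficient satisfies $|\lambda|\le4$.

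**Lemma 1.** *A temporary reply satisfies*
$$\sigma\,\nabla f(x)\cdot v_i\ge-6\kappa\tag{2}$$
*when $x$ is the starting point of its run. A permanent reply satisfies (2) when $x$ is $x_{i+1}$ or any later point of the iteration.*

*Proof.* Write $g_j=\nabla f(x_j)$. If the reply is temporary, so were all earlier replies of the run. Therefore $\theta_{j-1}|\lambda_{j-1}|\le\kappa\theta_j|\lambda_j|$ for $1\le j\le i$. As $g_0\cdot\xi=0$, inequality (1) gives
$$0\ge g_0\cdot(x_{i+1}-x_0)=\sum_{j=0}^{i}\lambda_j\theta_j\,g_0\cdot v_j .$$
Division by $\theta_i|\lambda_i|$ shows that $(\operatorname{sgn}\lambda_i)\,g_0\cdot v_i\le\kappa+\kappa^2+\dots\le2\kappa$.

Suppose now that the reply is permanent. Put $E=\theta_i|\lambda_{i-1}|$, $\rho=2\omega'$ and $g=\nabla f(x)$.

The gradient $g_j$ is orthogonal to $\xi_{j-1}$, or to $\xi$ if $j=0$, so $|g_j\cdot\xi_j|\le2\theta_j$. By (1), the steps from $x_{i-1}$ and from $x_i$ therefore reduce $f$ by at most $2\kappa^2E$ and $2\kappa E$ respectively. All later directions are within $\rho$ of $\xi_i$, so in the same way each later step reduces $f$ by at most $8\rho$. Thus
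$$f(x_{i-1})-f(x)\le2\kappa^2E+2\kappa E+8M\rho .\tag{3}$$

Also $|g\cdot\xi_i|\le\rho$, and the scalar product of $g$ with each later step is at most $8\rho$ in modulus. Since $\xi_{i-1}=\xi_i-\theta_iv_i+\theta_{i-1}v_{i-1}$, it follows that
$$g\cdot(x_{i-1}-x)\ge\lambda_{i-1}\theta_i\,g\cdot v_i-\kappa^2E-8\rho-8M\rho .\tag{4}$$
Combining (1), (3) and (4),
$$E\,(\operatorname{sgn}\lambda_{i-1})\,g\cdot v_i\le5\kappa E+24M\rho\le6\kappa E.\qquad\square$$

## 4. How the questions are chosen

Temporary replies lose their value when their run ends, and the kind of reply cannot be predicted. Each question must therefore be useful in both events.

This is expressed as a game. Let $\nu=1/(1000n)$. A player names vectors $w$ with $0<|w|\le2$. Each receives a sign $\sigma$, marked temporary or permanent, and a permanent reply cancels all earlier temporary ones. A vector $z$ is said to *fit* a reply if $\sigma\,w\cdot z\ge-\nu^6$.

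**Lemma 2.** *There are a strategy and a number $Q=O(n\log n)$ such that, whatever the replies, the game ends after at most $Q$ permanent replies, with at most $Q$ temporary replies in succession. The player then names a unit vector $a$, and every unit vector that fits all uncancelled replies is within $1/(40n)$ of $a$.*

Two known facts about a convex body $K\subset\mathbb R^n$ with centroid $c$ are required. Let $s$ be the standard deviation of $w\cdot y$ when $y$ is uniform on $K$. Then
$$|w\cdot(y-c)|\le(n+1)s\quad\text{for all }y\in K\tag{5}$$
(Kannan, Lovász and Simonovits, 1995), and
$$\operatorname{vol}\{y\in K:w\cdot(y-c)\le s/20\}\le0.7\operatorname{vol}K.\tag{6}$$
Inequality (6) holds because a half-space bounded by a hyperplane through $c$ contains at most the fraction $1-1/e$ of $K$ (Grünbaum, 1960), and the density of $w\cdot y$ is at most $1/s$ (Lovász and Vempala, 2007, Lemma 5.5). The idea of measuring progress by the volume of a slightly enlarged set is taken from work on contextual search (Liu, Paes Leme and Schneider, 2021).

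*Proof of Lemma 2.* Let $B$ be the unit ball. Let $P$ be the set of its points that fit all permanent replies, and $T$ the set that fit all uncancelled replies. Both are convex and contain the origin. Put
$$\hat P=P+\nu^2B,\qquad \hat T=T+\nu^6B .$$
Let $b$ be the centroid of $\hat P$, and let $e$ be a unit vector such that the line $\mathbb Re$ contains the centroid of $\hat T$. A *plane* will mean a two-dimensional linear subspace.

*First part of the game.* This lasts as long as there is no plane such that all of $P$ is within distance $\nu$ of it. There is then a unit vector $w_1$, orthogonal to $b$ and $e$, with $|w_1\cdot z|>\nu$ for some $z\in P$. The player names
$$w=w_1+\nu^2w_2,$$
where the unit vector $w_2$ is chosen as follows.

(a) If some $z'\in T$ is further than $\nu^3$ from $\mathbb Re$, take $w_2\perp e$ with $w_2\cdot z'>\nu^3$. Choose the sign of $w_1$ so that $w_1\cdot z'\ge0$.

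(b) Otherwise take $w_2=e$.

Suppose the reply is permanent. We have $|w\cdot(z-b)|\ge\nu-3\nu^2\ge\nu/2$, so by (5) the standard deviation of $w\cdot y$ on $\hat P$ is at least $\nu/(4n)=250\nu^2$. Every point $y$ of the new $\hat P$ belongs to the old one and satisfies
$$\sigma\,w\cdot(y-b)\ge-\nu^6-2\nu^2-|w\cdot b|\ge-5\nu^2 .$$
By (6), the volume of $\hat P$ is multiplied by at most $0.7$.

Suppose the reply is temporary, in case (a). Then $w$ is orthogonal to the centroid of $\hat T$, and $w\cdot z'>\nu^5$. The standard deviation of $w\cdot y$ on $\hat T$ is therefore at least $500\nu^6$. The new $\hat T$ satisfies $\sigma\,w\cdot y\ge-3\nu^6$, so its volume is multiplied by at most $0.7$.

Suppose the reply is temporary, in case (b). A unit vector $u$ that fits all uncancelled replies is within $\nu^3$ of $\mathbb Re$. Hence $|w_1\cdot u|\le\nu^3$, and so $\sigma\,e\cdot u\ge-\nu-\nu^4$. It follows that $|u-\sigma e|\le2\nu^3$, and the game ends with $a=\sigma e$.

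Both enlarged sets always contain $\nu^6B$ and lie in $2B$. Consequently neither volume can be reduced in the above way more than $3n\log(2/\nu^6)$ times in succession.

*Second part of the game.* Suppose all of $P$ is within $\nu$ of a plane $V$. Take $200n$ unit vectors in $V$ at successive angles $\pi/(200n)$. The player repeatedly names one that has no uncancelled reply, until there is none. This involves at most $200n$ permanent replies, and at most $200n$ temporary ones in succession.

Let two unit vectors $u,u'$ fit all uncancelled replies, and let $\phi$ be the angle between their projections on $V$. The unit vectors $w\in V$ with $w\cdot u>0>w\cdot u'$ form an arc of length $\phi$. If a length $2\nu^6$ is removed from each end, the remaining ones satisfy $w\cdot u>\nu^6$ and $w\cdot u'<-\nu^6$. This shortened arc can contain neither a named vector nor the negative of one, so $\phi\le\pi/(200n)+4\nu^6$.

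Each of $u,u'$ is within $2\nu$ of its normalized projection. Hence $|u-u'|\le\phi+4\nu<1/(40n)$. The player takes for $a$ any unit vector that fits, or an arbitrary unit vector if none does. $\square$

## 5. Proof that the rate depends only on the number of variables

Set
$$M=1+(Q+1)(n+Q+1)=O(n^2\log^2n),\qquad \kappa=\varepsilon\nu^6/(100n).$$
The procedure maintains a convex body $K$, which is initially the unit ball. An iteration is as follows.

(i) Find the centroid $c$ of $K$, and the symmetric square root $A$ of its covariance matrix.

(ii) Search along the line from the current point towards $c$, calling the unit direction $d$. If the two points coincide, any $d$ will do.

(iii) Play the game of Section 4. The reply to $w$ is obtained by putting the question $v=\frac12Aw$ to the runs of Section 3.

(iv) Using the resulting vector $a$, replace $K$ by $\{y\in K:a\cdot A^{-1}(y-c)\le\frac1{20}\}$.

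This is the centre of gravity method with an approximate cut. The use of a search towards a centre, as in (ii), is familiar from methods that calculate gradients; see Bubeck, Lee and Singh (2015).

Since $K\subset B$, the matrix $A$ has norm at most one, so $|v|\le1$. By Lemma 2 an iteration has at most $M$ searches. By (6) it multiplies the volume of $K$ by at most $0.7$. The procedure makes $\lceil3n\log(2/\varepsilon)\rceil$ iterations.

*Proof of Theorem 1.* Suppose that $f>f_*+\varepsilon$ at every point reached. Let $Y$ be the ball of radius $\varepsilon/2$ about a minimum of $f$. Because $|\nabla f|\le1$ on $\Omega$, we have $Y\subset\Omega$ and $f\le f_*+\varepsilon/2$ on $Y$. It will be shown by induction that $Y\subset K$. This is a contradiction, since the final volume of $K$ is less than $(\varepsilon/2)^n\operatorname{vol}B$.

Consider an iteration. Let $x$ be the starting point of the last run if the last reply is temporary, and the final point otherwise. Put $g=\nabla f(x)$. By Lemma 1, every uncancelled reply satisfies (2) at this one point.

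All directions of the iteration are within $2\omega_1$ of $d$, and $g$ is orthogonal to one of them. The vector $c-x$ is the difference between a multiple of $d$, of length at most two, and a sum of at most $M$ steps. Hence
$$|g\cdot(c-x)|\le4\omega_1+16M\omega_1\le\kappa .\tag{7}$$

Write $\gamma=Ag$, and for $y\in Y$ write $z=A^{-1}(y-c)$. By the inductive hypothesis and (5), $|z|\le n+1\le2n$. By (1) and (7),
$$\gamma\cdot z=g\cdot(y-c)\le-\varepsilon/2+\kappa\le-\varepsilon/4 .$$
In particular $|\gamma|\ge\varepsilon/(8n)$. Every uncancelled reply has $\sigma\,w\cdot\gamma\ge-12\kappa$, so the unit vector $\gamma/|\gamma|$ fits them all. By Lemma 2 it is within $1/(40n)$ of $a$. As $\gamma\cdot z<0$, it follows that $a\cdot z\le|z|/(40n)\le\frac1{20}$, and so $y$ is retained. $\square$

*Proof of the Corollary.* Apply the procedure for $j=0,1,2,\dots$, each time from the latest point, with radius $R_j=2^{2^j}$ and accuracy $R_j^{-2}$. The $j$th application takes $O(2^jn^3\log^2n)$ searches, whether or not $R_j$ is large enough.

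If it is the last to be completed within $k$ searches, then $R_j\ge\exp\{k/(C_2n^3\log^2n)\}$. The error is at most $G/R_j$ when $R_j\ge D$, and at most $GD\le GD^2/R_j$ otherwise. If no application has been completed, the bound $GD$ suffices, provided $C_2$ is large enough. $\square$

*Proof of Theorem 4.* In both cases every reply is declared temporary, so an iteration has at most $Q+1$ searches. Let $x$ be the point found in step (ii).

In case (a), search from $x$ along $v$ and return. The reply is minus the sign of the step, or either sign if the step is zero. Then $\sigma\,\nabla f(x)\cdot v\ge0$, and $\nabla f(x)\cdot(c-x)=0$. For a transformed convex function, $f(y)<f(x)$ implies $\nabla f(x)\cdot(y-x)<0$. Thus $\gamma\cdot z<0$ and $\gamma/|\gamma|$ fits all replies, which is all that the preceding proof requires.

In case (b), obtain each direction by adding $\theta v$ to the previous one, and reply in the same way. The sign is then exact for the gradient at the point $x'$ from which that search starts. The standard inequality for a convex function with Lipschitz gradient gives
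$$|\nabla f(x')-\nabla f(x)|^2\le2L\{f(x')-f(x)-\nabla f(x)\cdot(x'-x)\}\le8LQ^2\theta .$$
Hence (2) and (7) hold at $x$ if $\theta\le\min\{\omega_1/Q,\ \kappa^2/(8LQ^2)\}$. $\square$

## 6. How any method may be delayed

Theorem 2 is proved by constructing the function while the method runs, in the manner of Nemirovski and Yudin (1983). The new feature is a *trap*. It holds the method in a small cluster of points for about $n^2/100$ searches, and the main parts of the gradients there are chosen only afterwards. About $n/\log n$ traps can be set for each halving of the error.

Three auxiliary functions are used.

- $\varphi(y)=\sqrt{1+|y|^2}-1$. It has a positive definite Hessian, and $|\nabla\varphi|\le1$.
- $H_\rho$ is a smooth, non-negative, convex, radial function that vanishes for $|y|\le\rho$. It satisfies $|y|-2\rho\le H_\rho(y)\le|y|$ and $|\nabla H_\rho|\le1$.
- The *smoothed maximum* of numbers $t_1,\dots,t_r$ is the mean of $\max_j(t_j+\eta s_j)$, where the $s_j$ are independent with a smooth even density supported in $[-1,1]$.

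The last is a standard construction. It is smooth and convex, and its partial derivatives are non-negative with sum one. It exceeds the maximum by an amount between $0$ and $\eta$, and it equals $t_j$ whenever $t_j$ exceeds the other arguments by $2\eta$. It therefore preserves gradient bounds and positive definiteness of Hessians.

By scaling, take $p_0=0$, $R=4$ and $G=6$, and let the directions be unit vectors. Define
$$q=\lfloor n/10\rfloor,\qquad m=\Big\lfloor\frac{n}{2000\log n}\Big\rfloor,\qquad t=1+\Big\lfloor\frac{N}{q(q-1)}\Big\rfloor,\qquad \beta_i=\frac{2^{-\lfloor(i-1)/m\rfloor}}{2m},$$
$$\tau=\frac{\beta_t}{8(N+4)},\qquad\Lambda=10/\tau,\qquad\rho_k=\tau\Lambda^{k-N}.$$
Let $a_1,\dots,a_t$ be vectors with entries $\pm n^{-1/2}$, to be selected in Section 7. Put $y_i=-\sum_{l\le i}\beta_la_l$, so that $y_0=0$ and $|y_i|\le1$.

The construction keeps $|p_k|\le\rho_k$. Between traps it holds a smooth function $F$, with positive definite Hessian, that reproduces all the points and values reported so far. The first trap starts at $p_0$, with value zero, and for this trap the conditions on an earlier $F$ are omitted.

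**Between traps.** Let the method search from $p=p_k$ along $\xi$, and write $\rho=\rho_k$. Minimize $F+\tau H_\rho$ on the segment $p+\lambda\xi$, $|\lambda|\le(\Lambda-1)\rho$.

If the minimum is interior, replace $F$ by $F+\tau H_\rho$, and report that point and its value. No earlier value or gradient is changed.

Otherwise the minimum is at an end $z_1$ of the segment. Since $|z_1|\ge(\Lambda-2)\rho$,
$$F(z_1)\le F(p)-\tau(\Lambda-4)\rho\le F(p)-6\rho .$$
In this case leave $F$ unchanged, report the point $z_1$ with the value $f_1=F(p)-5\rho$, and start a trap.

**Within a trap.** The trap has points $z_1,z_2,\dots$ with values $f_1>f_2>\cdots$. Let $Z_j$ be the span of the direction by which $z_j$ was reached, if there is one, and of the directions that have given zero steps at $z_j$. A search from $z_j$ along $\xi$ is treated as follows.

(i) If $\dim(Z_j+\mathbb R\xi)\le q$, report a zero step and add $\xi$ to $Z_j$.

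(ii) Otherwise $\xi\notin Z_j$. If $j<q$, choose $h_j\perp Z_j$ with $h_j\cdot\xi<0$, and then $\lambda>0$, and report
$$z_{j+1}=z_j+\lambda\xi,\qquad f_{j+1}=f_j+\tfrac12\lambda\,h_j\cdot\xi .$$

(iii) If instead $j=q$, close the trap, and treat this search by the rule used between traps.

A trap is also closed when the $N$ searches are exhausted. At its last point $h_j=0$. Every trap but the last uses at least $q(q-1)$ searches, so there are at most $t$ traps.

The choices in (ii) are made so that $|h_j|\le\rho_0/4$, $\lambda\le\rho_0$, and
$$f_l>f_j+h_j\cdot(z_l-z_j)\quad(l\ne j),\qquad f_l>F(z_l).\tag{8}$$
This is possible by induction. The inequalities with $l<j$ hold when $h_j$ is small, because $f_l>f_j$. The one with $l=j+1$ holds by the definition of $f_{j+1}$. The other inequalities at $z_{j+1}$ follow by continuity from those at $z_j$, when $\lambda$ is small.

**Closing the $i$th trap.** Let $S$ be spanned by the direction of entry, the steps $z_{j+1}-z_j$, and $z_1-y_{i-1}$. Let $\Pi_{ij}$ be the orthogonal projection on $(S+Z_j)^\perp$. Its kernel has dimension at most $2q+1\le n/4$, and it is determined without reference to $a_i,a_{i+1},\dots$. Define
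$$g_{ij}=\Pi_{ij}a_i,\qquad \ell_j(y)=f_j+(g_{ij}+h_j)\cdot(y-z_j)+\mu\,\varphi(y-z_j).$$

The vector $g_{ij}$ is orthogonal to every $z_l-z_j$. Hence, by (8), a positive $\mu\le\rho_0/4$ can be chosen so that at each $z_j$ the function $\ell_j$ is strictly greater than $F$ and the other $\ell_l$.

Let $p$ be the point from which the trap was entered, and $\rho$ the radius used then. Since $g_{ij}\perp z_j-p$, every point $y$ reported before the trap satisfies
$$\ell_j(y)\le f_1+|y-p|+\rho_0\le F(p)-2\rho<F(y).$$

Now replace $F$ by the smoothed maximum of $F$ and the $\ell_j$, with $\eta\le\tau$ sufficiently small. The new function agrees with the old one near every earlier point, and with $\ell_j$ near $z_j$. Its gradient at $z_j$ is $g_{ij}+h_j$, which is orthogonal to $Z_j$. Thus every reported point is the unique minimum on its line, and every reported value is correct.

## 7. Proof that the third power is necessary

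After $N$ searches, let $f=F+4H_1$. This changes nothing in the unit ball, so the method applied to $f$ generates exactly the reported points.

Each $\ell_j$ has gradient of length at most $1+\rho_0$, and each added term $\tau H_\rho$ contributes at most $\tau$. Hence $|\nabla F|\le2$ and $|\nabla f|\le6$. Also $f(0)=0$ and $f(y)\ge2|y|-8$. Therefore $f\in\mathcal F(4,6)$, and
$$f(p_N)\ge-2\rho_N=-2\tau .\tag{9}$$

In the $i$th trap, $f_j\le0$ and $g_{ij}\perp z_j-y_{i-1}$. Thus $\ell_j(y)\le g_{ij}\cdot(y-y_{i-1})+\tau$ on the unit ball. There are at most $N+1$ additions and smoothings in all, and each contributes at most $\tau$ there. Consequently
$$f(y_t)\le\max_{i,j}\ g_{ij}\cdot(y_t-y_{i-1})+(N+2)\tau,\tag{10}$$
where
$$g_{ij}\cdot(y_t-y_{i-1})=-\beta_i|\Pi_{ij}a_i|^2-\sum_{l>i}\beta_l\,g_{ij}\cdot a_l .\tag{11}$$

It remains to select the $a_i$. Divide the indices into consecutive blocks of length $m$, so that $\beta_i$ is constant on a block and halves from one block to the next. Two conditions are imposed for every pair $(i,j)$ that occurs:

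(a) $|\Pi_{ij}a_i|^2\ge\frac12$;

(b) for each $r\ge0$, the sum of $g_{ij}\cdot a_l$, over the indices $l>i$ in the $r$th block after that of $i$, has modulus at most $(1+r)/16$. Here $r=0$ refers to the block of $i$ itself.

Suppose the vectors of the earlier blocks have been fixed, and choose those of the next block with independent random signs.

The projection $\Pi_{ij}$ is determined by $a_1,\dots,a_{i-1}$. Given these, the mean of $|\Pi_{ij}a_i|^2$ is at least $\frac34$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) shows that, for any orthogonal projection, this quantity differs from its mean by more than $\frac14$ with probability at most $2e^{-n/C_5}$.

The vector $g_{ij}$ is determined by $a_1,\dots,a_i$ and has length at most one. By Hoeffding's inequality, an instance of (b) therefore fails with probability at most
$$2\exp\{-n(1+r)^2/(512m)\}\le2n^{-3(1+r)^2}.$$

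Each block supplies at most $mq\le n^2$ pairs $(i,j)$. The probability that some condition on the new block fails is thus at most
$$2n^2\Big(e^{-n/C_5}+\sum_{r\ge0}n^{-3(1+r)^2}\Big),$$
which is less than one for large $n$. The vectors can therefore be chosen block by block so that (a) and (b) always hold.

Expression (11) is then at most
$$-\tfrac12\beta_i+\beta_i\sum_{r\ge0}2^{-r}\frac{1+r}{16}=-\tfrac14\beta_i\le-\tfrac14\beta_t .$$
By (9) and (10),
$$f(p_N)-f_*\ge\tfrac14\beta_t-(N+4)\tau=\tfrac18\beta_t\ge\frac1{16m}\,2^{-N/\{mq(q-1)\}}.$$
Since $GR=24$, $384m\le n$, and $mq(q-1)$ is of order $n^3/\log n$, Theorem 2 follows. $\square$

## 8. Functions that have only convex level sets

The proof for a permanent reply compared changes in function value with changes in position. Theorem 3 shows that no argument about the shapes of the level sets could take its place.

*Proof of Theorem 3.* Take $p_0=0$, $R=5$ and $G=1$, and put $r=(N+2)^{-1/(n-2)}$. Let $z_1=0,z_2,\dots,z_J$ be the successive distinct points reported. Let $d_j$ be the direction by which $z_j$ is reached, $d_1$ being arbitrary.

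A search from $z_j$ parallel to $d_j$ is given a zero step. The first other direction $\xi$ is given a small positive step $s_j=\lambda\xi$. Let $E_j$ be the plane spanned by $d_j$ and $\xi$, and let $h_j\in E_j$ be the unit vector with $h_j\perp d_j$ and $h_j\cdot s_j<0$. The steps are made to decrease so quickly that their total length is at most $r/8$, and that the total length of those after $s_j$ is less than $r|h_j\cdot s_j|/16$. Finally, let $E_J$ be any plane containing $d_J$, and let $h_J=0$.

The fraction of the unit sphere within distance $r$ of a plane is $r^{n-2}$. Since $J\le N+1$, some unit vector $u$ has distance at least $r$ from every $E_j$. Choose unit vectors $g_j\perp E_j$ with $g_j\cdot u\le-r$, and put $b_j=g_j+\frac r8h_j$. Then $b_j\perp d_j$. By the conditions on the steps, the open half-space
$$W_j=\{y:b_j\cdot(y-z_j)<0\}$$
contains every later point $z_l$, and also the closed ball $U$ of radius $r/4$ about $u$.

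Let $U'$ be a small closed ball, contained in $W_1,\dots,W_{J-1}$, that has $z_J$ on its boundary with outward normal $b_J$. The convex hull $\Delta$ of $U$ and $U'$ lies in $2B$ and has a continuously differentiable boundary. It meets the boundary of $W_J$ only at $z_J$. Let $\chi$ be its gauge function about $u$, and define
$$F_0=\tfrac r8(\chi^2-1).$$
This function is convex and continuously differentiable, with $F_0(u)=-r/8$ and $F_0(z_J)=0$. Because $U\subset\Delta$, it has $|\nabla F_0|\le1$ on $\Delta$.

For $j=J-1,\dots,1$ in turn, define
$$\ell_j(y)=f_j+M_j\,b_j\cdot(y-z_j)+\varphi(y-z_j).$$
First take $f_j$ greater than the values at $z_j$ of $F_0$ and of the $\ell_l$ already defined. Then take $M_j$ so large that $\ell_j<F_0$ on $\Delta$ and at every later $z_l$.

Let $F$ be the smoothed maximum of $F_0$ and the $\ell_j$, with small $\eta$, plus a multiple of $H_2$ large enough to confine the level set of $F(0)$ to $5B$. Then $F\ge F_0$ everywhere, $F=F_0$ near $\Delta$, and $F=\ell_j$ near $z_j$ for $j<J$. Hence every reported point is the unique minimum of $F$ on its line.

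Choose $\psi$ with $0<\psi'\le1$ and with $\psi'=1$ below $-r/16$. On $[0,\infty)$ let $\psi'$ be at most the reciprocal of the largest value of $|\nabla F|$ on $5B$. Since $F\le0$ only on $\Delta$, the function $f=\psi\circ F$ belongs to $\mathcal F(5,1)$. Moreover
$$f(p_N)-f_*\ge\psi(0)-\psi(-r/8)\ge r/16.\qquad\square$$

## 9. Discussion

The proof of Theorem 1 allows any moves that do not increase $f$ to be inserted between iterations, so the procedure can safeguard another method. For example, $n$ iterations of Powell's basic procedure take $n(n+1)$ searches, and they may be inserted after every iteration without changing the order of the bound. The initial ball may be replaced by any ellipsoid through a linear change of variables. Bad scaling affects only the factor $GR$, and thus enters the cost through a logarithm.

The safeguard differs in spirit from the determinant test. That test keeps the directions well apart, whereas here the information comes from directions that are nearly parallel. In discussing when to stop, Powell (1964, Section 6) noticed that a method which may not increase the function can be confined to very small steps. Theorems 2 to 4 measure a cost of such a restriction. Retracting steps saves a factor of nearly $n$ on convex functions, and an exponential factor on transformed convex ones.

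The procedure is not proposed for floating point calculation. It relies on exact searches, its angles can be extremely small, and the work of finding centroids has not been counted. The functions of Theorem 2 have very large second derivatives, and Theorem 4(b) shows that no fixed bound on curvature could be imposed. Theorem 2 also excludes the use of function values away from the points $p_k$, so it does not cover the extra evaluation in Powell's recommended procedure.

Two questions are left open. The upper and lower bounds differ by a factor of order $\log^3n$. Also, the traps depend on the method being deterministic, and it has not been determined whether random directions can lower the power of $n$.
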